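\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ia}{\mathfrak{a}}
\newcommand{\ib}{\mathfrak{b}}
\newcommand{\il}{\mathfrak{l}}
\newcommand{\ir}{\mathfrak{r}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\imm}{\mathrm{IMM}}
\newcommand{\pd}{\operatorname{pd}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\tq}{\widetilde{q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

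\begin{document}

\title{Lifting transverse projections to orbits\\ and reconstruction of generic branching programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f=F(q_1,\ldots,q_N)$, where $F$ is a form with $N$ essential variables over a field of characteristic~0, and the $q_j$ are forms of equal degree in $n$ variables. The number $N$ may be much larger than $n$. We show that $F$ and $q$ can both be recovered from a black box for $f$, up to a linear change of coordinates, under two assumptions: the Jacobian ring of $F$ has projective dimension at most $c<n$, and the restriction of $q$ to $c+1$ variables is transverse to $F$. The algorithm is deterministic, solves only linear systems, and runs in polynomial time for fixed $c$. When the group preserving $F$ up to scalars has finitely many orbits, a generic $q$ is transverse. The generic projection problem for $F$ then reduces to the orbit problem.

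As an application, generic algebraic branching programs of width $w$ and length $d\geq 5$ in $n\geq 2w+1$ variables are reconstructed in time $(dw)^{O(w)}\mathrm{poly}(n)$. The same algorithm evaluates the discriminant of any sufficiently ample complete linear system on a smooth complex projective variety, given only one general plane section of it.
\end{abstract}

\section{Introduction}

This paper gives an algorithm for undoing a composition
\begin{equation}\label{problem}
f(x_1,\ldots,x_n)=F\bigl(q_1(x),\ldots,q_N(x)\bigr),
\end{equation}
where $F$ is a form of degree $d\geq 2$ and the $q_j$ are forms of degree $e\geq 1$. The input is a black box for $f$. The output is a black box for $F$ and one for $q$, in some system of coordinates on $K^N$. The algorithm is not told what $F$ is, nor how many variables it has. We are mainly interested in the case where $n$ is much smaller than $N$, for instance where $n$ is a constant.

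Throughout the paper the field $K$ has characteristic 0 and $F$ is \emph{concise}, meaning that its $N$ partial derivatives are linearly independent. They generate the Jacobian ideal $J_F$ in $R=K[y_1,\ldots,y_N]$. The cost of the algorithm is governed by
$$c(F)=\pd_R(R/J_F),$$
the length of the minimal free resolution of the Jacobian ring. Our main result (Theorem~\ref{main}) states that if $c(F)\leq c<n$, and if the restriction of $q$ to the first $c+1$ variables is transverse to $F$, then~(\ref{problem}) can be undone deterministically, in time polynomial in $n,d,e$ for fixed $c$. Transversality is defined in Section~\ref{logback}. In most of our examples it means that $q$ meets the orbits of the symmetry group of $F$ transversally, and it holds for generic~$q$.

\subsection{Connection with orbit problems}

For $e=1$ and a known $F$, finding $q$ in~(\ref{problem}) is the projection problem of Kayal~\cite{Kay}. It is NP-hard in general. When $q$ is invertible, $f$ lies in the orbit of $F$ and the two polynomials have conjugate Lie algebras. This has led to polynomial time algorithms for the orbits of the determinant~\cite{Kay}, of iterated matrix multiplication~\cite{KNST} and of monomials~\cite{KR}.

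When $n<N$, the polynomial $f$ lies only in the closure of the orbit, and its Lie algebra as an $n$-variate polynomial is typically zero. Koiran and Ressayre~\cite{KR} asked for an invariant-theoretic factorization algorithm for products of dependent linear forms, as a first move from orbits to their closures. Our approach is to rebuild the missing $N-n$ variables. The result is a polynomial in the orbit of $F$, to which the existing algorithms apply. The rebuilding procedure is the same for all the polynomials below.

\begin{center}
\begin{tabular}{l|c|c}
$F$ & $c(F)$ & variables needed\\ \hline
monomial $y_1^{\alpha_1}\cdots y_N^{\alpha_N}$, $N\geq 2$ & $2$ & $3$\\
iterated matrix multiplication of width $w$ & $2w$ & $2w+1$\\
determinant of a symmetric matrix & $3$ & $4$\\
determinant & $4$ & $5$\\
Pfaffian & $6$ & $7$
\end{tabular}
\end{center}

None of these numbers depends on the degree. For monomials we obtain the extension asked for in~\cite{KR} whenever any three of the distinct linear factors are independent.

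\subsection{Application to branching programs}

An algebraic branching program of width $w$ and length $d$ computes a product $X_1X_2\cdots X_d$ of matrices of linear forms. Here $X_1$ is a row of length $w$, $X_d$ is a column, and the other matrices are $w\times w$. Width 1 gives products of linear forms.

Kayal, Nair, Saha and Tavenas~\cite{KNST} reconstruct a program whose entries are linearly independent. This requires about $dw^2$ variables. With fewer variables, the best result known to us is due to Kayal, Nair and Saha~\cite{KNS}. They reconstruct random programs in $n\geq 4w^2$ variables in time $d^{O(w^3)}\mathrm{poly}(n)$; their theorem is stated over finite fields of large characteristic. In Theorem~\ref{abp} we reconstruct programs of length $d\geq5$ over $\qq$, with random coefficients from a large enough set, in
$$n\geq 2w+1 \text{ variables and time } (dw)^{O(w)}\mathrm{poly}(n).$$

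\subsection{Application to discriminants}

The algorithm also applies to polynomials $F$ that have no continuous symmetry and are really unknown. Let $X$ be a smooth complex projective variety of any dimension, let $L$ be a sufficiently high power of an ample line bundle, and let $F$ be the discriminant on $H^0(X,L)$. Restricting $F$ to a general 3-dimensional subspace gives a plane curve. In Theorem~\ref{disc} we show that $F$ can be evaluated from the equation of this curve in time polynomial in its degree. In particular, among sufficiently ample polarized varieties with a general net of divisors, the curve determines $(X,L)$.

\subsection{Comparison with previous work}

The algorithm adds one variable $t$ at a time, by computing $F(q(x)+tv)$ as a polynomial in $t$. Transversality implies that this family does not change the singularities of $f$ away from the origin. We show that this requirement determines all the coefficients from the first two. The last coefficient is $F(v)$.

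Several ingredients are classical. Logarithmic vector fields and holonomicity are due to Saito~\cite{Sai}, and our transversality condition is Damon's algebraic transversality~\cite{Dam}. Extensions of a projective variety correspond to deformations of negative weight of its cone~\cite{Pin}. The principle that they are controlled by their first order term is used by Ciliberto, Dedieu and Sernesi~\cite{CDS} to construct universal extensions of canonical curves. For the link between locally trivial deformations and the saturated Jacobian ideal, see~\cite{Ser}. DiPasquale, Sidman and Traves~\cite{DST} describe the lowest degree part of this ideal for hyperplane arrangements, which is the first order step of our construction for monomials. We have not found in the literature the reconstruction of $F$ itself, or the criterion in terms of $c(F)$.

Faug\`ere and Perret~\cite{FP} use quotients of ideals of partial derivatives for functional decomposition. They start from a system of polynomials and have as many inner polynomials as variables, whereas we start from one polynomial and allow $N$ to be much larger than $n$.

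A general determinantal hypersurface in at least four variables has finitely many inequivalent presentations~\cite{RV}. Brassil and Reichstein~\cite{BR} prove finiteness for symmetric presentations. They leave open their number, as well as the Pfaffian case. Corollary~\ref{unique} shows that transverse presentations are unique up to symmetry in the ranges of the above table.

When $X$ is a surface, the curve of Theorem~\ref{disc} is dual to a branch curve. Uniqueness is then a case of Chisini's problem, settled for sufficiently ample systems by Kulikov~\cite{Kul}. An algorithm for surfaces in $\pp^3$ is given in~\cite{GLSV}.

\subsection{Model of computation and scope}

We count arithmetic operations and zero tests in $K$, and calls to the black box. The lifting algorithm needs no field extension and no root finding. Over $\qq$ its bit complexity obeys similar bounds (Appendix~\ref{bits}). The orbit algorithms that we call afterwards are randomized and factor univariate polynomials.

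We do not decide membership in orbit closures, and we do not treat maps $q$ that fail to be transverse. In particular, products of linear forms with three distinct dependent factors are outside the scope of this paper.

\subsection{Organization of the paper}

Section~\ref{background} collects definitions and standard facts. Section~\ref{extension} establishes the recursion for the coefficients of $F(q(x)+tv)$, and Section~\ref{criteria} shows when its hypotheses hold. The algorithm is in Section~\ref{algorithm}. We apply it to the polynomials of the table in Section~\ref{examples}, and to discriminants in Section~\ref{discriminants}.

\section{Background}\label{background}

\subsection{Background on commutative algebra}

Let $S=K[x_1,\ldots,x_r]$ with $r\geq2$, and $\mm=(x_1,\ldots,x_r)$. We write $\partial_i=\partial/\partial x_i$, and $S_{x_i}$ for the ring obtained by inverting $x_i$. The saturation of a homogeneous ideal $J$ is
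$$J^\sat=\{h\in S:\ h\in JS_{x_i}\text{ for } i=1,\ldots,r\}.$$
We call $s\geq1$ a \emph{saturation exponent} of $J$ if $\mm^sJ^\sat\subseteq J$. We will use four standard facts.

\begin{proposition}\label{facts}
\begin{itemize}
\item[(i)] If $J$ is generated by forms of degree at most $D$, then $(2D)^{2^{r-2}}$ is a saturation exponent of $J$.
\item[(ii)] An ideal generated by forms of degree at most $\Delta$, with no common zero in $\Kb^r\setminus\{0\}$, contains $\mm^{r\Delta}$.
\item[(iii)] Let $0\to E_c\to\cdots\to E_0$ be a complex of finitely generated graded free $S$-modules with $c\leq r$. If its homology modules $H_i$, $i>0$, are supported at the origin, they are zero.
\item[(iv)] If $I$ is a proper homogeneous ideal and $\pd(S/I)<r$, then $I^\sat=I$.
\end{itemize}
\end{proposition}

The number in (i) bounds the regularity of $J$~\cite{CS}, and from that degree on $J$ agrees with $J^\sat$. Item (ii) is Macaulay's bound~\cite{Laz}. Item (iii) is the acyclicity lemma of Peskine and Szpiro, and (iv) follows from the Auslander--Buchsbaum formula; see Chapters 19 and 20 of~\cite{Eis}.

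\subsection{Background on logarithmic vector fields}\label{logback}

Write $F_l=\partial F/\partial y_l$. A vector field $\xi\in R^N$ acts on $R$ as a derivation, and is \emph{logarithmic} if $\xi(F)=\sum_l\xi_lF_l$ is a multiple of $F$. For $y\in\Kb^N$, let $T_y\subseteq\Kb^N$ be the span of the values at $y$ of the logarithmic fields. For $\delta\geq1$, let $T^\delta_y$ be the span of the values of those of degree at most $\delta$. The logarithmic fields form a finitely generated module, so $T_y^\delta=T_y$ for all $y$ when $\delta$ is large.

Every logarithmic field is the sum of a multiple of the Euler field $y\mapsto y$ and of a field that annihilates $F$. The linear fields that annihilate $F$ form its Lie algebra $\mathfrak{g}_F$. Hence $T^1_y$ is spanned by $y$ and $\mathfrak{g}_F\,y$.

\begin{definition}
A homogeneous map $q:K^r\to K^N$ of degree $e$ is \emph{transverse to $F$} if for every nonzero $a\in\Kb^r$ the vectors $\partial_1q(a),\ldots,\partial_rq(a)$ span $\Kb^N/T_{q(a)}$.
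\end{definition}

Let $\xi^1,\ldots,\xi^p$ be homogeneous generators of the module of fields that annihilate $F$. By Euler's identity, $q(a)$ is in the span of the $\partial_iq(a)$. Transversality therefore says that the matrix
\begin{equation}\label{theta}
\Theta(q)=\bigl[\,\partial_1q\ \cdots\ \partial_rq\ \ \xi^1\circ q\ \cdots\ \xi^p\circ q\,\bigr]
\end{equation}
has rank $N$ at every nonzero point.

\begin{definition}
The form $F$ is \emph{$(r,\delta)$-holonomic} if for $k=1,\ldots,r$ the set
$\Sigma_k=\{y\in\Kb^N:\ \codim T_y^\delta\geq k\}$
has codimension at least $k$.
\end{definition}

\begin{lemma}\label{orbits}
Assume that an algebraic subgroup $G\subseteq GL_N(\Kb)$ preserves $F$ up to scalars and has finitely many orbits on $\Kb^N$. Then $F$ is $(r,1)$-holonomic for every $r$.
\end{lemma}
\begin{proof}
The tangent space at $y$ to the orbit of $y$ is contained in $T^1_y$. So $\Sigma_k$ is covered by orbits of codimension at least $k$, and there are finitely many of them.
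\end{proof}

\section{Adding one variable}\label{extension}

In this section $q:K^r\to K^N$ is transverse to $F$ and $f=F\circ q$. We set $D=de$ and consider two ideals of $S$:
$$J=(\partial_1f,\ldots,\partial_rf),\qquad I=(F_1\circ q,\ldots,F_N\circ q).$$
Let $s$ be a saturation exponent of $J$. Fix $v\in K^N$ and expand
$$\varphi(x,t)=F(q(x)+tv)=g_0(x)+g_1(x)t+\cdots+g_dt^d .$$
The form $g_k$ has degree $D-ke$. We have $g_0=f$ and $g_d=F(v)$, and $g_1$ is equal to
$$\iota(v):=\sum_{l=1}^N v_l\,(F_l\circ q).$$
Our goal is to compute $g_2,\ldots,g_d$ from $g_0$ and $g_1$. For $k\geq0$ define
$$\ia_k=(\partial_1\varphi,\ldots,\partial_r\varphi,\,t^k)\subseteq S[t].$$
This ideal depends only on $g_0,\ldots,g_{k-1}$. We say that $u\in S[t]$ is \emph{locally in $\ia_k$} if $u\in\ia_kS_{x_i}[t]$ for $i=1,\ldots,r$.

\begin{lemma}\label{trivial}
For every $k$, the polynomial $\partial\varphi/\partial t$ is locally in $\ia_k$. Moreover, $J\subseteq I\subseteq J^\sat$.
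\end{lemma}
\begin{proof}
By the Nullstellensatz, the $N\times N$ minors of $\Theta(q)$ generate the unit ideal of $S_{x_i}$. So $\Theta(q)$ is surjective over this ring. The matrix $\Theta(q+tv)$ reduces to $\Theta(q)$ modulo $t$. Its cokernel $C$ over $S_{x_i}[t]/(t^k)$ thus satisfies $C=tC$, and is zero. Hence there are $a_j,b_j\in S_{x_i}[t]$ with
$$v\equiv\sum_{j=1}^r a_j\,\partial_jq+\sum_{j=1}^p b_j\,\xi^j(q+tv)\pmod{t^k}.$$
Take the scalar product with the gradient of $F$ at $q+tv$. The second sum contributes nothing, and we get $\partial\varphi/\partial t\equiv\sum_ja_j\partial_j\varphi$ modulo $t^k$.

For $k=1$ this says that $\iota(v)\in J^\sat$. As $v$ is arbitrary, $I\subseteq J^\sat$. The inclusion $J\subseteq I$ is the chain rule.
\end{proof}

\begin{lemma}\label{flat}
Let $h\in S$ and $k\geq0$. If $t^kh$ is locally in $\ia_{k+1}$, then $h\in J^\sat$.
\end{lemma}
\begin{proof}
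Fix $i$ and work in $S_{x_i}[t]$. Lemma~\ref{trivial} provides a derivation $\eta=\partial/\partial t-\sum_ja_j\partial_j$ of this ring such that $\eta(\varphi)\in(t^k)$. We have
$$\eta(\partial_l\varphi)=\partial_l(\eta(\varphi))+\sum_j(\partial_la_j)\,\partial_j\varphi\ \in\ \ia_k .$$
Since $\eta(t)=1$, the Leibniz rule gives $\eta(\ia_{j+1})\subseteq\ia_j$ for $1\leq j\leq k$. Therefore $\eta^k(t^kh)\in\ia_1$. Setting $t=0$ we obtain $k!\,h\in JS_{x_i}$.
\end{proof}

Next we bound the denominators.

\begin{lemma}\label{denominators}
If $u\in S[t]$ is locally in $\ia_k$, then $x_i^{sk}u\in\ia_k$ for every $i$.
\end{lemma}
\begin{proof}
We show that $x_i^{sj}u\in\ia_j$ by induction on $j\leq k$. The case $j=0$ is trivial. If the claim holds for some $j<k$, then $x_i^{sj}u\equiv t^jh$ modulo $\ia_{j+1}$ for some $h\in S$. As $u$ is locally in $\ia_{j+1}$, so is $t^jh$. Lemma~\ref{flat} gives $h\in J^\sat$, hence $x_i^sh\in J$. Since $t^jJ\subseteq\ia_{j+1}$, we conclude that $x_i^{s(j+1)}u\in\ia_{j+1}$.
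\end{proof}

\begin{proposition}\label{recursion}
Assume that $J^\sat$ contains no nonzero form of degree at most $D-2e$. Let $2\leq k\leq d$ and $\psi=g_0+g_1t+\cdots+g_{k-1}t^{k-1}$. Then $g_k$ is the only form $g\in S$ of degree $D-ke$ such that
\begin{equation}\label{system}
x_i^{sk}\Bigl(\frac{\partial\psi}{\partial t}+k\,t^{k-1}g\Bigr)\in(\partial_1\psi,\ldots,\partial_r\psi,\,t^k)
\qquad\text{for } i=1,\ldots,r.
\end{equation}
Consequently $F(v)$ is determined by $f$ and $\iota(v)$, and the linear map $\iota$ is injective.
\end{proposition}
\begin{proof}
The ideal in~(\ref{system}) is $\ia_k$. For $g=g_k$ the expression in large parentheses is congruent to $\partial\varphi/\partial t$ modulo $t^k$, so~(\ref{system}) follows from Lemmas~\ref{trivial} and~\ref{denominators}. If $g$ is any solution, $t^{k-1}(g-g_k)$ is locally in $\ia_k$. By Lemma~\ref{flat}, $g-g_k\in J^\sat$. This form has degree at most $D-2e$, so it is zero.

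By induction, $g_0$ and $g_1$ determine $g_d=F(v)$. If $\iota(v)=0$, it follows that $F(y+\lambda v)=F(y)$ for all $y\in K^N$ and $\lambda\in K$. Then $\sum_lv_lF_l=0$, and $v=0$ because $F$ is concise.
\end{proof}

\section{Liftable maps}\label{criteria}

To start the recursion without knowing $F$ or $q$, we must be able to tell which forms $g_1$ occur. The following property ensures that they are exactly the elements of $J^\sat$ of degree $D-e$.

\begin{definition}\label{liftable}
A homogeneous map $q:K^r\to K^N$ is \emph{liftable} if it is transverse to $F$ and if every form in $J^\sat$ of degree less than $D$ can be written in exactly one way as $\sum_la_l\,(F_l\circ q)$, with forms $a_l\in S$ of the appropriate degree.
\end{definition}

In particular $J^\sat$ then vanishes in degrees less than $D-e$, so Proposition~\ref{recursion} applies.

\subsection{Projective dimension}

\begin{theorem}\label{depth}
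If $r>c(F)$, every homogeneous map $q:K^r\to K^N$ that is transverse to $F$ is liftable, and satisfies $J^\sat=I$.
\end{theorem}
\begin{proof}
We may assume that $K$ is algebraically closed. Let $E_\bullet$ be the minimal graded free resolution of $R/J_F$, and view $S$ as an $R$-algebra through $q$. We first show that $H_i(E_\bullet\otimes_RS)$ vanishes at every point $a\neq0$ for $i>0$.

Let $P$ be the local ring of $K[x,y]$ at the point $(a,q(a))$. Set $z_l=y_l-q_l(x)$ and $A=P/J_FP$. The sequence $z=(z_1,\ldots,z_N)$ is regular in $P$, and $P/(z)$ is the local ring of $S$ at $a$. Since $P$ is flat over $R$, the complex $E_\bullet\otimes_RP$ resolves $A$. The homology in question is thus $\mathrm{Tor}_i^P(A,P/(z))$, which is the Koszul homology of $z$ on $A$. It suffices to show that each $z_l$ is a nonzerodivisor on $A/(z_1,\ldots,z_{l-1})$.

The derivations $\partial/\partial x_i$ preserve $J_FP$. So does any field $\xi$ with $\xi(F)=0$, since differentiating this identity gives $\xi(F_l)=-\sum_j(\partial\xi_j/\partial y_l)F_j$. The values of these derivations on $z$, at the point $(a,q(a))$, include the columns of $\Theta(q)$ at $a$, up to sign. These columns span $K^N$. Taking $P$-linear combinations, we obtain derivations $\eta_1,\ldots,\eta_N$ of $A$ with $\eta_l(z_l)=1$ and $\eta_j(z_l)=0$ for $j\neq l$.

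We now use an argument of Zariski. Suppose that $z_1h=0$ in $A$ and that $h=z_1^kh'$ for some $k\geq0$. Then
$$0=\eta_1(z_1^{k+1}h')=(k+1)h+z_1^{k+1}\eta_1(h'),$$
so $h\in z_1^{k+1}A$. By induction and Krull's intersection theorem, $h=0$. The derivations $\eta_2,\ldots,\eta_N$ descend to $A/(z_1)$, and we repeat the argument.

By Proposition~\ref{facts}(iii), $E_\bullet\otimes_RS$ is therefore a free resolution of $S/I$. Its length is less than $r$, so $I$ is saturated by Proposition~\ref{facts}(iv). Lemma~\ref{trivial} then gives $I=J^\sat$. This proves the existence part of Definition~\ref{liftable}.

As $F$ is concise, the $F_l$ are minimal generators of $J_F$, and the entries of the map $E_2\to E_1=R^N$ have positive degree. After substitution of $q$ they have degree at least $e$. By exactness, there is no nontrivial relation $\sum_la_l(F_l\circ q)=0$ with $\deg a_l<e$. This proves uniqueness.
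\end{proof}

\subsection{Generic maps}

\begin{proposition}\label{generic}
Let $F$ be $(r,\delta)$-holonomic and let $s=rN\delta e$. There is a nonzero polynomial $\Pi$, of degree at most $(s+1)^r$ in the coefficients of a homogeneous map $q:K^r\to K^N$ of degree $e$, with the following property. If $\Pi(q)\neq0$, then $q$ is transverse to $F$ and $\mm^sI\subseteq J$.
\end{proposition}
\begin{proof}
Form the matrix $\Theta(q)$ of~(\ref{theta}) using only the fields $\xi^j$ of degree at most $\delta$. We first show that for some $q$ over $\Kb$ it has rank $N$ at every nonzero point.

Fix such a point, which we may take to be $a=(1,0,\ldots,0)$. The vectors $y=q(a)$ and $u_i=\partial_iq(a)$, $2\leq i\leq r$, are independent linear functions of $q$. The rank at $a$ is less than $N$ exactly when $u_2,\ldots,u_r$ fail to span $\Kb^N/T^\delta_y$. Suppose that this quotient has dimension $k$ with $1\leq k<r$. Then $y$ lies in a set of codimension at least $k$, and the failure is a condition of codimension $r-k$ on the $u_i$. The points $y$ with $k\geq r$ form a set of codimension at least $r$. So the maps that fail at $a$ have codimension at least $r$. Since $a$ ranges over $\pp^{r-1}$, some map fails nowhere.

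The $N\times N$ minors of $\Theta(q)$ are forms of degree at most $N\delta e$ in $x$. They have degree at most $N\delta$ in the coefficients of $q$. By Proposition~\ref{facts}(ii), $\Theta(q)$ has rank $N$ at all nonzero points if and only if the multiples of these minors span the space of forms of degree $s$. This says that a certain matrix with at most $(s+1)^{r-1}$ rows has full row rank. We take for $\Pi$ a maximal minor of that matrix which is not identically zero.

If $\Pi(q)\neq0$, Cramer's rule shows that $\mm^s$ annihilates the cokernel of $\Theta(q)$. The map $(a_l)\mapsto\sum_la_l(F_l\circ q)$ sends this cokernel onto $I/J$, so $\mm^sI\subseteq J$.
\end{proof}

\section{The lifting algorithm}\label{algorithm}

We return to~(\ref{problem}), with $n\geq r$. Identify $K^r$ with the span of the first $r$ coordinate vectors of $K^n$. Let $f^0$ and $q^0$ be the restrictions of $f$ and $q$ to $K^r$, and let $J$ be the Jacobian ideal of $f^0$. The algorithm receives $d,e,r$, a saturation exponent $s$ of $J$, and a black box for $f$.

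\begin{enumerate}
\item Interpolate $f^0$. Compute a basis $w_1,\ldots,w_N$ of the space $W$ of forms $g\in S$ of degree $D-e$ such that $x_i^sg\in J$ for all $i$. This determines $N$.

\item \emph{To evaluate $\tF$ at $z\in K^N$:} set $g_0=f^0$ and $g_1=\sum_lz_lw_l$. For $k=2,\ldots,d$, find $g_k$ by solving~(\ref{system}). Return the scalar $g_d$.

\item For $i=1,\ldots,r$, write $\partial_if^0=\sum_la_{il}w_l$ with forms $a_{il}$ of degree $e-1$. Let $p_0\in S^N$ have coordinates $p_{0l}=\frac1e\sum_ix_ia_{il}$.

\item \emph{To evaluate $\tq$ at $u\in K^n$:} for $j=1,\ldots,e$, interpolate the coefficient of $\tau^j$ in
$$f(x+\tau u)-\tF\bigl(p_0(x)+\tau p_1(x)+\cdots+\tau^{j-1}p_{j-1}(x)\bigr),\qquad x\in K^r.$$
Write it as $\sum_lp_{jl}w_l$ with forms $p_{jl}$ of degree $e-j$. This defines $p_j$. Return the constant vector $p_e$.
\end{enumerate}

For $e=1$, Step 4 simply expresses in the basis $(w_l)$ the derivative of $f$ in direction $u$, restricted to $K^r$.

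\begin{proposition}\label{correct}
If $q^0$ is liftable, there is a matrix $B\in GL_N(K)$ such that the above algorithm evaluates $\tF=F\circ B^{-1}$ and $\tq=B\circ q$. The preprocessing and each evaluation take $n\,(sD)^{O(r)}$ arithmetic operations and black box calls.
\end{proposition}
\begin{proof}
The space $W$ is the part of degree $D-e$ of $J^\sat$. By liftability, the map $\iota$ attached to $q^0$ is an isomorphism from $K^N$ onto $W$. Define $B$ by $\iota(v)=\sum_l(Bv)_lw_l$. At Step 2 we have $g_1=\iota(B^{-1}z)$, so $g_d=F(B^{-1}z)$ by Proposition~\ref{recursion}.

Set $\tq=B\circ q$. Then $f=\tF\circ\tq$, and $(\partial\tF/\partial z_l)\circ\tq=w_l$ on $K^r$. The chain rule gives $\partial_if^0=\sum_l(\partial_i\tq_l)w_l$ on $K^r$. This expression is unique by liftability, so Euler's identity shows that $p_0$ is the restriction of $\tq$ to $K^r$.

Now expand $\tq(x+\tau u)=\sum_{j=0}^e\tau^jp'_j(x)$, and suppose that $p_i=p'_i$ for $i<j$. By Taylor's formula, the coefficient computed at Step 4 is $\sum_lp'_{jl}w_l$. It has degree $D-j<D$, so $p_j=p_j'$ by uniqueness again. Finally, $p'_e=\tq(u)$.

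For the cost, give $t$ the weight $e$. Each condition in~(\ref{system}) is then homogeneous of degree $sk+D-e$. Together they form a linear system of size $(sD)^{O(r)}$, whose unknowns are the coefficients of $g$ and of the multipliers of the generators of the ideal. The other systems obey the same bound, and so does $N=\dim W$. Every interpolation concerns a polynomial of degree at most $D$ in at most $r+1$ variables.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $F$ be a concise form of degree $d\geq 2$ in $N$ variables with $c(F)\leq c$. Let $n\geq r=c+1$, let $q:K^n\to K^N$ be homogeneous of degree $e$, and let $f=F\circ q$.
\begin{itemize}
\item[(i)] Assume that $q^0$ is transverse to $F$. From $c,d,e$ and a black box for $f$, one can deterministically compute $N$ and evaluate $F\circ B^{-1}$ and $B\circ q$, for some fixed $B\in GL_N(K)$. For fixed $c$ the cost is polynomial in $n,d,e$.
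\item[(ii)] Assume instead that $F$ is $(r,\delta)$-holonomic, and that the coefficients of $q$ are drawn independently and uniformly from a finite set $\Omega\subseteq K$. With probability at least $1-(rN\delta e+1)^r/|\Omega|$, the map $q^0$ is transverse and the same task can be performed, given $N$ and $\delta$, at cost $n\,(rN\delta de)^{O(c)}$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), combine Theorem~\ref{depth} and Proposition~\ref{correct}, with $s$ from Proposition~\ref{facts}(i). For (ii), the Schwartz--Zippel lemma shows that $\Pi(q^0)\neq0$ with the stated probability. In that case $I=J^\sat$ by Theorem~\ref{depth}, and $s=rN\delta e$ is a saturation exponent by Proposition~\ref{generic}.
\end{proof}

\begin{corollary}\label{unique}
Let $F\circ q=F'\circ q'$, where $F,F'$ are concise of degree $d$ and $q,q'$ have degree $e$. Assume that the restrictions of $q$ and $q'$ to $K^r$ are liftable; this holds if they are transverse and $r>\max(c(F),c(F'))$. Then $F'=F\circ B^{-1}$ and $q'=B\circ q$ for some invertible matrix $B$.
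\end{corollary}
\begin{proof}
Run the algorithm with $s$ from Proposition~\ref{facts}(i). Its output depends only on $f$, and Proposition~\ref{correct} applies to both decompositions.
\end{proof}

\section{From projections to orbits}\label{examples}

Suppose that $F$ is known and that its orbit problem can be solved: from a black box for $\tF$ we can find a matrix $A$ with $\tF=F\circ A$. Then $f=F\circ(A\circ\tq)$ is a solution of the projection problem. We carry this out for the polynomials listed in the introduction.

\subsection{Branching programs}

Let $\imm_{w,d}=Y_1Y_2\cdots Y_d$, where $Y_1$ is a $1\times w$ matrix of variables, $Y_d$ is $w\times1$, and the others are $w\times w$. There are $N=(d-2)w^2+2w$ variables. The partial derivatives with respect to $Y_i$ are the products of an entry of $Y_1\cdots Y_{i-1}$ and an entry of $Y_{i+1}\cdots Y_d$. Distinct partial derivatives have no monomial in common, so $\imm_{w,d}$ is concise.

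\begin{proposition}\label{immpd}
For all $d\geq2$ and $w\geq1$ we have $c(\imm_{w,d})=2w$. Moreover, $\imm_{w,d}$ is $(r,1)$-holonomic for every $r$.
\end{proposition}
\begin{proof}
For $1\leq i<d$, let $\il_i$ be the ideal generated by the $w$ entries of $Y_1\cdots Y_i$. For $1<j\leq d$, let $\ir_j$ be the ideal generated by the entries of $Y_j\cdots Y_d$. Set $\il_0=\ir_{d+1}=R$. The $\il_i$ decrease, the $\ir_j$ increase, and
$$J_F=\sum_{i=1}^d\il_{i-1}\ir_{i+1}.$$

The zero set of $\il_i$ has codimension $w$. To see this, stratify it by the first index $k$ such that $Y_1\cdots Y_k=0$. Once $Y_1,\ldots,Y_{k-1}$ are fixed, this imposes $w$ independent linear conditions on $Y_k$. The same holds for $\ir_j$. For $1\leq i<j\leq d$, the ideals $\il_i$ and $\ir_j$ are generated in disjoint sets of variables. Therefore $\il_i\cap\ir_j=\il_i\ir_j$, and $\il_i+\ir_j$ is a complete intersection with $\pd R/(\il_i+\ir_j)=2w$.

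For $1\leq k<d$, define
$$\ib_k=\il_k+\sum_{i=1}^k\il_{i-1}\ir_{i+1}.$$
Thus $\ib_1=\il_1+\ir_2$ and $\ib_{d-1}=J_F$. Let $2\leq k<d$ and $\mathfrak{c}=\sum_{i<k}\il_{i-1}\ir_{i+1}$. We have $\ib_{k-1}=\mathfrak{c}+\il_{k-1}$, $\mathfrak{c}\subseteq\ir_{k+1}$ and $\il_k\subseteq\il_{k-1}$. Two applications of the modular law give
$$\ib_{k-1}\cap(\il_k+\ir_{k+1})=\mathfrak{c}+\il_k+(\il_{k-1}\cap\ir_{k+1})=\ib_k .$$
The sum of the same two ideals is $\il_{k-1}+\ir_{k+1}$. We obtain an exact sequence
$$0\to R/\ib_k\to R/\ib_{k-1}\oplus R/(\il_k+\ir_{k+1})\to R/(\il_{k-1}+\ir_{k+1})\to0,$$
and $\pd R/\ib_k\leq2w$ follows by induction. We have also shown that $J_F=\bigcap_{k=1}^{d-1}(\il_k+\ir_{k+1})$. This ideal has codimension $2w$, so $\pd R/J_F\geq2w$.

Finally, $(Y_1,\ldots,Y_d)$ is a representation of a quiver of type $A_{d+1}$. By Gabriel's theorem, the base change group $GL_1\times GL_w^{d-1}\times GL_1$ has finitely many orbits. It preserves $\imm_{w,d}$ up to scalars, so Lemma~\ref{orbits} applies.
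\end{proof}

We use the following result of~\cite{KNST}. For $d\geq5$, given a black box for a polynomial in the $GL_N(\qq)$-orbit of $\imm_{w,d}$, a randomized algorithm writes it as $\imm_{w,d}\circ A$ with $A\in GL_N(\qq)$. Its running time is polynomial in $N$ and in the bit size of the coefficients.

\begin{theorem}\label{abp}
Let $w\geq2$, $d\geq5$ and $n\geq2w+1$. Consider a branching program of width $w$ and length $d$ in $n$ variables, whose coefficients are drawn independently and uniformly from a set $\Omega$ of integers of bit size at most $\beta$. With probability at least
$$1-\frac{\bigl((2w+1)N+1\bigr)^{2w+1}}{|\Omega|}$$
over the program, a randomized algorithm with black box access to the computed polynomial $f$ finds a program for $f$ over $\qq$ of the same width and length. It uses $(dw)^{O(w)}\mathrm{poly}(n,\beta)$ bit operations and black box calls.
\end{theorem}
\begin{proof}
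The program is a linear map $q$ with $f=\imm_{w,d}\circ q$. By Proposition~\ref{immpd}, Theorem~\ref{main}(ii) applies with $c=2w$ and $\delta=e=1$. We obtain the matrix of $\tq$ from $n$ evaluations, together with a black box for a polynomial $\tF$ in the $GL_N(\qq)$-orbit of $\imm_{w,d}$. The algorithm of~\cite{KNST} finds $A$ with $\tF=\imm_{w,d}\circ A$, and we output $A\circ\tq$. Bit sizes are bounded in Appendix~\ref{bits}.
\end{proof}

Coefficients of $O(w\log(dw))$ bits suffice for a small failure probability. By homogenization, the theorem covers programs with affine entries in at least $2w$ variables.

\subsection{Products of linear forms}

\begin{theorem}
Let $f=l_1^{\alpha_1}\cdots l_N^{\alpha_N}$, where $N\geq3$, all $\alpha_j\geq1$, and any three of the linear forms $l_j\in K[x_1,\ldots,x_n]$ are independent. The factorization of $f$ reduces in randomized polynomial time to that of a polynomial in the orbit of $F=y_1^{\alpha_1}\cdots y_N^{\alpha_N}$. By~\cite{KR}, it therefore reduces to the diagonalization of a Lie algebra of commuting matrices.
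\end{theorem}
\begin{proof}
The ideal $J_F$ is a monomial times the Jacobian ideal of $y_1\cdots y_N=\imm_{1,N}$. The two ideals are isomorphic as modules, so $c(F)=2$. After a random linear change of variables, any three of the $l_j$ remain independent on $K^3$ with high probability. At a nonzero point of $\Kb^3$, at most two of them vanish, and those are independent. As $T_y$ contains the $j$-th coordinate vector whenever $y_j\neq0$, the restriction of $(l_1,\ldots,l_N)$ is transverse. We apply Theorem~\ref{main}(i).
\end{proof}

\subsection{Determinants and Pfaffians}

Here $K=\cc$, and we allow the computation of the roots of a univariate polynomial as a basic operation.

\begin{theorem}
Let $F$ be the symmetric determinant, the determinant or the Pfaffian of degree $d\geq2$, and let $r=4$, $5$ or $7$ respectively. Fix $e\geq1$. Let $M(x)$ be a matrix of the corresponding type whose entries are forms of degree $e$ in $n\geq r$ variables. Assume that its restriction to $K^r$ is transverse to $F$; this is true for generic $M$. From a black box for $F(M(x))$ one can find $M$, up to a linear symmetry of $F$, in randomized polynomial time.
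\end{theorem}
\begin{proof}
The ideal $J_F$ is generated by the submaximal minors or Pfaffians. Its quotient ring has projective dimension $3$, $4$ and $6$ respectively~\cite{Joz,GN,JP}. The orbits under base change are classified by rank, so generic maps are transverse by Lemma~\ref{orbits} and Proposition~\ref{generic}. Theorem~\ref{main}(i) gives $\tF$ and $\tq$, and we interpolate $\tq$.

It remains to solve the orbit problem. For the determinant this is done in~\cite{Kay}. In the two other cases, $\mathfrak{g}_F$ is the simple Lie algebra $\mathfrak{sl}_d$ or $\mathfrak{sl}_{2d}$, and its only invariants of degree $d$ are the multiples of $F$. We compute $\mathfrak{g}_{\tF}$ as in~\cite{Kay}. Conjugacy of simple matrix Lie algebras can be solved in polynomial time~\cite[Theorem~3.6]{Gro}. A matrix that conjugates $\mathfrak{g}_{\tF}$ to $\mathfrak{g}_F$ carries $\tF$ to a multiple of $F$, and we rescale it.
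\end{proof}

\begin{remark}
For $\imm_{w,d}$ and for these three polynomials, $c(F)$ is also the codimension of the singular locus. If $n\leq c(F)$, a generic projection defines a smooth projective hypersurface and $J^\sat=S$. The method thus works from the first value of $n$ at which singularities appear.
\end{remark}

\section{Recovering a discriminant from a plane section}\label{discriminants}

Let $X$ be a smooth irreducible complex projective variety of dimension $m\geq1$, and $H$ an ample line bundle on $X$. Set $L=H^{\otimes a}$ and $V=H^0(X,L)$. For large $a$, the sections with a singular point form an irreducible hypersurface in $V$. Let $F$ be its reduced equation and $d$ its degree.

We recall two facts on projective duality~\cite[Chapter~1]{GKZ}. The variety dual to $\{F=0\}$ is $X$, embedded by $L$. If $\sigma$ is a smooth point of $\{F=0\}$ and $p$ is a singular point of $\sigma$, the differential of $F$ at $\sigma$ is proportional to evaluation at $p$. These evaluations span $V^*$, so $F$ is concise.

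We do not bound $c(F)$ in this case. Instead we verify Definition~\ref{liftable} directly.

\begin{theorem}\label{disc}
There is an integer $a_0=a_0(X,H)$ such that, for $a\geq a_0$, a general linear map $q:\cc^3\to V$ is liftable. Hence $F$ can be evaluated, up to a linear change of coordinates, from the ternary form $f=F\circ q$. This takes $d^{O(1)}$ arithmetic operations, with an exponent independent of $X$ and $m$. If two such triples $(X,L,q)$ and $(X',L',q')$ define the same plane curve, then $(X,L)$ and $(X',L')$ are isomorphic.
\end{theorem}
\begin{proof}
\emph{Transversality.} Take $a$ so large that $V$ maps onto the 3-jets at any three distinct points. Being singular at a given point imposes $m+1$ conditions, and the point has $m$ parameters. A degenerate Hessian imposes one more condition. At least two more are imposed if the Hessian has corank at least 2, or has corank 1 with the cubic term vanishing on its kernel. So outside a cone $Z\subseteq V$ of codimension at least 3, a section has no singular point, or one node, or two nodes, or one cusp $A_2$. Its total Tjurina number $\tau$ is then $0,1,2,2$ respectively. The sections with $\tau\geq k$ have codimension at least $k$.

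Let $\sigma\notin Z$. The space $V$ maps onto the sum of the Tjurina algebras of $\sigma$, so it is a versal deformation of these singularities~\cite{GLS}. Near $\sigma$, the form $F$ is thus a unit times the pullback of a function under an analytic submersion to $\cc^\tau$. Vector fields tangent to the fibres are logarithmic. By flatness of the analytic local ring, they are combinations of algebraic logarithmic fields. Hence $\codim T_\sigma\leq\tau$. It follows that $F$ is $(3,\delta)$-holonomic for large $\delta$, and a general $q$ is transverse by Proposition~\ref{generic}.

\emph{The saturation in low degree.} Let $\mathcal{P}$ be the bundle of 1-jets of $L$, which has rank $m+1$. Let $\Gamma\subseteq X\times\pp^2$ be the set of pairs $(p,x)$ such that $q(x)$ is singular at $p$. It is the zero scheme of a general section in a space that generates $\mathcal{P}\boxtimes\oo(1)$, so it is a smooth curve. It maps onto the plane curve $\{f=0\}$, which is reduced by Bertini's theorem. This map is finite, because the image of $q$ meets $Z$ only at 0.

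On a dense open subset of $\Gamma$, the section $q(x)$ is therefore a smooth point of $\{F=0\}$. This gives a rational section $\lambda$ of $L^{-1}\boxtimes\oo(d-1)$ on $\Gamma$, nonzero on every component, such that
$$\iota(v)(x)=\lambda(p,x)\,v(p)\qquad\text{for all } v\in V.$$
It is regular because $V$ generates $L$. The generators of $J$ are of the form $\iota(v)$, so every form in $J^\sat$ becomes divisible by $\lambda$ on $\Gamma$. We obtain linear maps
$$(J^\sat)_{d-1+k}\longrightarrow H^0(\Gamma,L\boxtimes\oo(k)),\qquad g\longmapsto g/\lambda .$$
They are injective for $k\leq0$, since a nonzero form of degree less than $d$ cannot vanish on $\{f=0\}$. For $k=0$, the image of $\iota(v)$ is the restriction of $v$ to $\Gamma$.

We claim that for $k\leq0$ the restriction map
\begin{equation}\label{restriction}
H^0(X\times\pp^2,L\boxtimes\oo(k))\longrightarrow H^0(\Gamma,L\boxtimes\oo(k))
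\end{equation}
is onto. By the Koszul resolution of $\oo_\Gamma$, it suffices to show that
$$H^j\bigl(X\times\pp^2,(\Lambda^j\mathcal{P}^*\otimes L)\boxtimes\oo(k-j)\bigr)=0\qquad\text{for } 1\leq j\leq m+1.$$
As $k-j<0$, the K\"unneth formula identifies this group with
$$H^{j-2}(X,\Lambda^j\mathcal{P}^*\otimes L)\otimes H^2(\pp^2,\oo(k-j)).$$
It is zero for $j=1$. For $j\geq2$, the bundle $\Lambda^j\mathcal{P}^*\otimes L$ is an extension of $\Lambda^jT_X\otimes L^{1-j}$ by $\Lambda^{j-1}T_X\otimes L^{1-j}$. Since $j-2<m$, its cohomology in degree $j-2$ vanishes for large $a$, by Serre duality and Serre vanishing. This proves the claim.

The source of~(\ref{restriction}) is zero for $k<0$ and is $V$ for $k=0$. Hence $J^\sat$ vanishes in degrees less than $d-1$, and $\iota$ maps onto its part of degree $d-1$. By Proposition~\ref{recursion}, $\iota$ is injective. So $q$ is liftable.

\emph{Conclusion.} The cost follows from Proposition~\ref{correct} with $r=3$ and $s=4d^2$. If two triples define the same curve, we rescale $F'$ so that $f=f'$. By Corollary~\ref{unique} the two discriminants are linearly equivalent. Their dual varieties $X$ and $X'$ are then projectively equivalent.
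\end{proof}

\appendix

\section{Appendix: Cost in bit operations}\label{bits}

Let $K=\qq$, and assume that $F$ and $q$ have integer coefficients of bit size at most $\beta$ and that $q^0$ is liftable. We check that the algorithm of Section~\ref{algorithm} uses a number of bit operations polynomial in $n$, $\beta$, $(sD)^r$ and the size of the evaluation point. Call a quantity \emph{small} if its bit size obeys such a bound.

The coefficients of $f^0$ and of the $F_l\circ q^0$ are small. The basis $(w_l)$ is obtained from $f^0$ by a constant number of Gaussian eliminations, so it is small. Hence $B$ and $B^{-1}$ are small, and so are the coefficients of $\tF$ and $\tq$.

At Step 2 we solve $d-1$ systems in succession, so sizes could conceivably accumulate. They do not, because only $g_k$ is kept from each solution and the multipliers are discarded. By Proposition~\ref{recursion}, $g_k$ is a coefficient of $F(q^0(x)+tB^{-1}z)$. It is therefore small, with a bound independent of $k$. Likewise, the vectors $p_j$ of Steps 3 and 4 are coefficients of $Bq(x+\tau u)$. If the interpolations use grids with coordinates in $\{0,\ldots,D\}$, every linear system met by the algorithm has small entries, and Gaussian elimination solves it within the announced bound.

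\end{document}
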